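\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{example}[Theorem]{Example}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\nd}{nd}
\newcommand{\ci}[3]{#1 \mathrel{\perp\!\!\!\perp} #2 \mid #3}

\begin{document}

\title{\textbf{Representing DAGs as truncated R-vines under sufficient conditions: a proof by counting}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directed acyclic graphs (DAGs) and truncated regular vines (R-vines) both use conditional independence to keep multivariate models small. M\"uller and Czado gave two conditions under which the first $k$ trees of an R-vine can be completed so that every later edge is a conditional independence implied by a given DAG. We give a simpler proof of their theorem. Deleting a later edge splits its tree in two. A count shows that the two parts share only the conditioning variables of that edge, and the density of the DAG model has one factor for each part. The argument applies to every completion. It also shows that a complete R-vine tree sequence has the stated property if and only if each node of the DAG lies, together with its parents, in the complete union of an edge of the $k$-th tree.
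\end{abstract}

\section{Introduction}

A model for the dependence among many variables is only tractable if it is assembled from small pieces. In a model on a directed acyclic graph (DAG), the pieces are the distributions of single variables given their parents, see \citet{Lauritzen}. In the \textit{regular vines} (R-vines) of \citet{BedfordCooke} and the pair copula constructions of \citet{Aas}, they are bivariate copulas attached to the edges of $d-1$ trees. An R-vine is \textit{$k$-truncated} if all copulas beyond the $k$-th tree are independence copulas \citep{Brechmann}.

\citet[Theorem 4.5]{MC} connect the two classes. They assume that every arrow of a DAG appears in the first $k$ trees, and that the diagonal of the R-vine matrix is a decreasing topological ordering. They conclude that the remaining trees can be filled with conditional independences of the DAG. Their proof follows the entries of the completed matrix. One lemma places the second conditioned variable of each higher edge among the non-descendants of the first. Another describes the conditioning set, using a case distinction and an induction over the trees. The local Markov statement is then split up and rearranged to match the edge. This presupposes a completion which keeps the given diagonal, and the proof does not construct one.

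Other work relates vines to undirected graphs. \citet{KS} describe the trees of a vine as junction trees. \citet{Haff} link truncated vines to chordal graphs in order to learn Bayesian networks, and \citet{ZK} construct vines from strongly chordal graphs. Closest to our argument, \citet{PK} derive the junction tree property by contradiction, counting the variables along a path and tracing the path down to the first tree. The idea of assigning the factors of a DAG density to the nodes of a junction tree goes back to \citet{LS}.

Our aim is a short and elementary proof of the theorem of M\"uller and Czado. We take the junction tree viewpoint and the grouping of factors from the work just cited, but use none of its theorems. Our only lemma is a form of the known junction tree property, which we obtain from one inequality within a single tree. The theorem then follows by writing the density as a product of two factors. No matrix is needed for the higher trees, no variables have to be classified as parents or non-descendants there, and no cases arise. Since any completion will do, its existence is immediate.

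Sections \ref{sec:vines} and \ref{sec:dags} recall the notions we need for R-vines and DAGs. Section \ref{sec:main} proves the theorem and shows that the condition used in the proof is also necessary. Section \ref{sec:conclusion} concludes.

\section{R-vine tree sequences}\label{sec:vines}

Let $V=\{1,\dots,d\}$ and $1\le k\le d-1$. We call the elements of $V$ \textit{variables}. Trees $T_1,\dots,T_k$ form an \textit{R-vine tree sequence} if
\begin{enumerate}
\item[(i)] the node set of $T_1$ is $V$,
\item[(ii)] the nodes of $T_{i+1}$ are the edges of $T_i$,
\item[(iii)] adjacent nodes of $T_{i+1}$, viewed as edges of $T_i$, have a common end (proximity condition).
\end{enumerate}
The sequence is \textit{complete} if it has $d-1$ trees. Every sequence has a completion: the line graph of a tree $T_i$ is connected, and any of its spanning trees can serve as $T_{i+1}$.

The \textit{complete union} is defined by $A_v=\{v\}$ for $v\in V$ and $A_e=A_a\cup A_b$ for an edge $e=\{a,b\}$. We say that a node or edge \textit{carries} the variables in its complete union. The \textit{conditioning set} of $e$ is $D(e)=A_a\cap A_b$. The sets $A_a\setminus D(e)$ and $A_b\setminus D(e)$ are singletons $\{j(e)\}$ and $\{\ell(e)\}$, see \citet[p.~96]{KC}. This standard fact defines the \textit{conditioned set} $\{j(e),\ell(e)\}$ and the label $j(e),\ell(e)|D(e)$, and it is the only result on vines that we quote.

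Each tree thus has one node fewer than its predecessor, and one more variable per node. Hence
\begin{equation}\label{eq:sizes}
\begin{gathered}
\text{$T_m$ has $d-m+1$ nodes, each carrying $m$ variables,}\\
\text{and adjacent nodes share $m-1$ variables.}
\end{gathered}
\end{equation}
Since every node is an end of some edge,
\begin{equation}\label{eq:up}
\begin{gathered}
\text{a set carried by a node (an edge) of one tree is carried}\\
\text{by a node (an edge) of each later tree.}
\end{gathered}
\end{equation}
In particular, the nodes of any one tree together carry all of $V$.

An \textit{R-vine matrix} $M$ of $T_1,\dots,T_k$ lists the variables on its diagonal and has further entries below the diagonal in the last $k$ rows, compare \citet{Dissmann}. These positions $(r,p)$ correspond one-to-one to the edges, with $(r,p)$ standing for
\[
M_{p,p},M_{r,p}\,|\,M_{r+1,p},\dots,M_{d,p}\quad\text{in } T_{d-r+1}.
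\]
The entry $M_{r,p}$ must occur on the diagonal to the right of column $p$. For $p<d$, the edge in the highest of these positions carries the whole column $p$, while column $d$ holds a single variable. By \eqref{eq:up},
\begin{equation}\label{eq:column}
\text{each column of $M$ is carried by an edge of $T_k$.}
\end{equation}

\begin{example}[Two trees in 6 dimensions]\label{ex:vine}
We borrow the running example of \citet{MC}, where $k=2$ and
\[
M=\begin{pmatrix}
4&&&&&\\
&5&&&&\\
&&3&&&\\
&&&6&&\\
2&6&2&1&2&\\
5&2&6&2&1&1
\end{pmatrix}.
\]
The edges of $T_2$ carry the sets $245$, $256$, $236$ and $126$. One admissible choice of $T_3$ is the star with centre $256$, whose edges are $4,6|25$ and $5,3|26$ and $5,1|26$. It does not fit the diagonal of $M$, because the last two edges would both need position $(4,2)$.
\end{example}

\section{Graphical models}\label{sec:dags}

\subsection{Directed acyclic graphs}

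Let $\mathcal G$ be a DAG on $V$. We write $\pa(v)=\{w: w\to v\}$ for the \textit{parents} of $v$ and $\fa(v)=\{v\}\cup\pa(v)$ for its \textit{family}. The set $\nd(v)$ of \textit{non-descendants} consists of the variables outside $\fa(v)$ which no directed path from $v$ reaches. In a \textit{$k$-DAG}, no node has more than $k$ parents. A \textit{topological ordering} lists every node after its parents, and its reverse is called \textit{decreasing}.

\subsection{Markov property and factorization}

As in \citet{MC}, let $\mathbf X=(X_1,\dots,X_d)$ have a joint density $f$, which need not be Gaussian. We write $\ci{A}{B}{C}$ if $\mathbf X_A$ and $\mathbf X_B$ are independent given $\mathbf X_C$. The statement $\ci{j(e)}{\ell(e)}{D(e)}$ means that the pair copula of the edge $e$ is the independence copula. The \textit{local directed Markov property} for $\mathcal G$ is
\begin{equation}\label{eq:markov}
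\ci{v}{\nd(v)}{\pa(v)}\quad\text{for all } v\in V.
\end{equation}
In a topological ordering, the predecessors of $v$ are its parents and some of its non-descendants. So \eqref{eq:markov} turns the chain rule into
\begin{equation}\label{eq:product}
f(\mathbf x)=\prod_{v\in V} f\bigl(x_v\mid \mathbf x_{\pa(v)}\bigr)
\end{equation}
almost everywhere. We also use the factorization criterion for conditional independence, see \citet[Section 3.1]{Lauritzen}. If $L\cup R=V$ and $L\cap R=D$, then
\begin{equation}\label{eq:criterion}
f(\mathbf x)=g(\mathbf x_L)\,h(\mathbf x_R)\quad\Longrightarrow\quad \ci{L\setminus D}{R\setminus D}{D}.
\end{equation}
Indeed, once $\mathbf x_D$ is fixed, $g$ and $h$ have no argument in common, so the conditional density is a product.

\section{Representing DAGs as R-vines}\label{sec:main}

We first state the assumptions and the theorem. The counting lemma and the proof follow, and we then turn to the converse.

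\begin{Definition}[R-vine representation]
A complete R-vine tree sequence is a $k$-truncated R-vine representation of $\mathcal G$ if \eqref{eq:markov} implies $\ci{j(e)}{\ell(e)}{D(e)}$ for every edge $e$ of $T_{k+1},\dots,T_{d-1}$.
\end{Definition}

\subsection{Representation under sufficient conditions}

The assumptions of \citet{MC} on $\mathcal G$ and $T_1,\dots,T_k$ are the following.
\begin{description}
\item[A1.] For every arrow $w\to v$ of $\mathcal G$, some edge of $T_1,\dots,T_k$ has conditioned set $\{v,w\}$.
\item[A2.] The trees $T_1,\dots,T_k$ have an R-vine matrix $M$ whose diagonal, read from left to right, is a decreasing topological ordering of $\mathcal G$.
\end{description}

\begin{Theorem}[M\"uller and Czado, for every completion]\label{thm:main}
Let $\mathcal G$ be a $k$-DAG and let $T_1,\dots,T_k$ be an R-vine tree sequence satisfying A1 and A2. Then the sequence has a completion, and every completion is a $k$-truncated R-vine representation of $\mathcal G$. Thus $T_{k+1},\dots,T_{d-1}$ contain only independence copulas, each expressing a conditional independence which follows from the local directed Markov property.
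\end{Theorem}

The lemma holds for any R-vine tree sequence and does not involve the DAG.

\begin{Lemma}[Cutting an edge]\label{lem:cut}
Delete an edge $e$ from $T_m$, and let $L$ and $R$ be the sets of variables carried by the nodes of the two resulting subtrees. Then $L\cup R=V$ and $L\cap R=D(e)$.
\end{Lemma}

\begin{proof}
We have $L\cup R=V$ by \eqref{eq:up}. Let the subtrees have $s$ and $t$ nodes, so that $s+t=d-m+1$. Grow a subtree from one node by attaching one neighbour at a time. By \eqref{eq:sizes}, the first node brings $m$ variables and each further node at most one new variable. Therefore
\[
|L\cap R|=|L|+|R|-d\le (m+s-1)+(m+t-1)-d=m-1.
\]
The $m-1$ variables of $D(e)$ are carried by both ends of $e$, so they make up all of $L\cap R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w\in\pa(v)$. By A1, an edge with conditioned set $\{v,w\}$ is stored in $M$. It lies in the column of whichever of $v,w$ stands further left on the diagonal, and by A2 this is $v$. So the column of $v$ contains $\fa(v)$, and by \eqref{eq:column},
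\begin{equation}\label{eq:family}
\text{every family of $\mathcal G$ is carried by an edge of $T_k$.}
\end{equation}

Take any completion; one exists by Section \ref{sec:vines}. Let $e$ be an edge of $T_m$ with $m>k$, and let $L$ and $R$ be as in Lemma \ref{lem:cut}. By \eqref{eq:family} and \eqref{eq:up}, every family is carried by a node of $T_m$, and hence lies in $L$ or in $R$. Grouping the factors of \eqref{eq:product} accordingly gives
\[
f(\mathbf x)=g(\mathbf x_L)\,h(\mathbf x_R).
\]
Now $L\cap R=D(e)$, and $j(e),\ell(e)\notin D(e)$ are carried by opposite ends of $e$. So \eqref{eq:criterion} yields $\ci{j(e)}{\ell(e)}{D(e)}$.
\end{proof}

\begin{example}[Example \ref{ex:vine} cont.]
Let $\pa(1)=\emptyset$, $\pa(2)=\{1\}$, $\pa(6)=\{2\}$, $\pa(3)=\pa(5)=\{2,6\}$ and $\pa(4)=\{2,5\}$. Then A1 and A2 hold. Cutting the star $T_3$ at $5,3|26$ gives $L=\{1,2,4,5,6\}$ and $R=\{2,3,6\}$. We take $h=f(x_3\mid x_2,x_6)$ and let $g$ be the product of the other five factors. This shows $\ci{5}{3}{2,6}$, although this $T_3$ cannot be entered into $M$.
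\end{example}

The density is only a convenience. Appendix \ref{app:rules} gives an alternative last step which uses the formal rules of conditional independence instead.

\subsection{A necessary and sufficient condition}

Assumptions A1 and A2 entered the proof only through \eqref{eq:family}. This condition cannot be weakened.

\begin{Proposition}[Characterization of representations]\label{prop:iff}
Let $\mathcal G$ be a DAG on $V$ and $1\le k\le d-1$. A complete R-vine tree sequence is a $k$-truncated R-vine representation of $\mathcal G$ if and only if \eqref{eq:family} holds.
\end{Proposition}

\begin{proof}
Sufficiency is the second paragraph of the proof of Theorem \ref{thm:main}. For necessity, suppose that no edge of $T_k$ carries $\fa(v)$. The edge of $T_{d-1}$ carries $V$, so there is a least $m$ such that an edge $e$ of $T_m$ carries $\fa(v)$. By \eqref{eq:up}, $m>k$. The ends of $e$ are edges of $T_{m-1}$ with complete unions $A_e\setminus\{j(e)\}$ and $A_e\setminus\{\ell(e)\}$. Minimality of $m$ therefore gives $j(e),\ell(e)\in\fa(v)$.

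Let $\varepsilon_1,\dots,\varepsilon_d$ be independent standard normal variables. Set $X_u=\varepsilon_u$ for $u\ne v$ and $X_v=\varepsilon_v-\sum_{w\in\pa(v)}X_w$. Each variable is a function of its parents and its own noise term, so \eqref{eq:markov} holds. As $\fa(v)\subseteq A_e$, the log-density of $\mathbf X_{A_e}$ is, up to a constant,
\[
-\frac12\sum_{u\in A_e\setminus\{v\}}x_u^2-\frac12\Bigl(\sum_{w\in\fa(v)}x_w\Bigr)^2 .
\]
The coefficient of $x_{j(e)}x_{\ell(e)}$ is $-1$. Hence $\ci{j(e)}{\ell(e)}{D(e)}$ fails.
\end{proof}

Behind the necessity are two classical facts: no set d-separates a parent from its child, and no set containing the child d-separates two of its parents. \citet[Corollary 4.14]{MC} use the first to bound the truncation level from below, and \citet{Arrieta} applies both to individual vine edges.

\section{Conclusion}\label{sec:conclusion}

Assumptions A1 and A2 serve to place each family of the DAG inside an edge of $T_k$. Once this is known, cutting any higher edge splits the density into two factors, and a count identifies their common variables as the conditioning set. This proves the theorem of M\"uller and Czado for every completion. By Proposition \ref{prop:iff}, whether a complete R-vine tree sequence is a $k$-truncated representation of a given DAG depends only on the complete unions of the edges of $T_k$.

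\appendix

\section{The last step without densities}\label{app:rules}

This appendix is not needed for Theorem \ref{thm:main}. It records the standard argument by which the same independences follow from \eqref{eq:markov} using only symmetry and the rule
\begin{equation}\label{eq:rule}
\ci{A}{B\cup B'}{C}\quad\Longleftrightarrow\quad \ci{A}{B}{C}\ \text{ and }\ \ci{A}{B'}{B\cup C}
\end{equation}
for disjoint sets, see \citet{Dawid}. Both hold for arbitrary random vectors.

Let $L\cup R=V$ and $L\cap R=D$, and let every family lie in $L$ or in $R$. For an initial segment $U$ of a topological ordering, put $L_U=U\cap(L\setminus D)$, $R_U=U\cap(R\setminus D)$ and $D_U=U\cap D$. We claim that $\ci{L_U}{R_U}{D_U}$, which is trivial for $U=\emptyset$.

Assume the claim for $U$ and let $v$ be the next variable. By symmetry, let $\fa(v)\subseteq L$. Then $\pa(v)\subseteq L_U\cup D_U$ and $U\subseteq\pa(v)\cup\nd(v)$, so \eqref{eq:markov} and \eqref{eq:rule} give $\ci{v}{R_U}{L_U\cup D_U}$. Combining this with the claim for $U$ by \eqref{eq:rule} gives $\ci{L_U\cup\{v\}}{R_U}{D_U}$. If $v\notin D$, this is the claim for $U\cup\{v\}$. If $v\in D$, one more use of \eqref{eq:rule} moves $v$ into the conditioning set and gives that claim. For $U=V$ we obtain $\ci{L\setminus D}{R\setminus D}{D}$.

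\end{document}
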